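# Efficient Estimation of Subgroup Average Treatment Effects with Competing Risks When Only Two of Four Nuisance Functions Are Regular

Claude

*Autonomous unpublished manuscript*

## Abstract

Treatment effects on a cumulative incidence function involve four nuisance functions: the propensity score $\pi$, the censoring survival function $G$, and the cumulative incidences $F_1$ and $F_2$ of the main and competing events. Li, Talisa and Chang (2024) proposed an influence function for subgroup effects and claimed efficiency under a rate condition and bounded variation of $\pi$, $G$ and $F_1$. We show that their function is generally not efficient. We then construct a single estimator that attains the true efficiency bound whenever any two neighbors in the chain $\pi-G-F_1-F_2$ have bounded variation. No rate condition is needed, the pair need not be known, and the other two functions may depend arbitrarily on the covariates. The result holds uniformly over follow-up times and classes of subgroups, and it extends to general Donsker classes. The three pairs are exhaustive: under any other selection of regular functions, no estimator achieves any rate of convergence.

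## 1. Introduction

Treatment decisions in critical care often depend on how an intervention changes the risk of death in a particular group of patients, with discharge acting as a competing event. Investigators usually examine several time points and subgroups. They can seldom model treatment, censoring and both event types equally well.

The model of Fine and Gray (1999) describes the cumulative incidence function (CIF) of the main event without describing the competing event. Building on it, Li, Talisa and Chang (2024), henceforth LTC, stated an efficient influence function (EIF) for the subgroup average treatment effect (ATE) as their Theorem 1. From it they derived pointwise efficiency, assuming an $o_p(n^{-1/2})$ remainder and finite sectional variation of $\pi$, $G$, $F_1$ and the subdistribution hazard. They also stated that a correct model for $F_1$ alone gives consistency, and they left inference over time open.

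The correct EIF follows from Robins and Rotnitzky (1992); see Ozenne et al. (2020). Existing ways to attain it restrict both the outcome distribution and the treatment and censoring mechanisms. Rytgaard et al. (2023) assume finite sectional variation of the propensity score and of the event and censoring hazards. Westling et al. (2024) obtain inference uniformly in time, assuming that an integral of one nuisance error against another is $o_p(n^{-1/2})$. Ying (2023) explains why that condition is delicate.

The closest one-sided result is that of Hirshberg and Wager (2021). For uncensored outcomes, they obtain efficiency from a Donsker condition on the outcome regression alone. Gu et al. (2026) give related bounds for general learners, and Pham et al. (2023) apply balancing to discrete-time survival data.

In this study, we correct the theorem of LTC and quantify its loss of efficiency (Theorem 1). Our main result removes the rate condition, requires regularity of only one unknown pair of nuisance functions, and gives simultaneous inference over times and subgroups (Theorem 2 and Corollary 1). We then prove that no other selection of nuisance functions suffices (Theorem 3). That the EIF stays unbiased when one of our three pairs is *known* is an instance of multiple robustness (Molina et al., 2017). What is new, to our knowledge, is that mere regularity of one pair gives efficiency in continuous time, and that the list is complete.

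Section 2 gives the notation. Section 3 presents the estimator and the results, and Section 4 discusses their limitations. Proofs are in Web Appendices A–E.

## 2. Setting and Notation

### 2.1 Time-to-event data with competing risks

We observe $N$ independent copies of $O=(X,U)\sim P$, where $X\in[0,1]^d$ contains all baseline covariates and $U=(A,\tilde T,\tilde\Delta)$. Here $A\in\{0,1\}$ is the treatment, $T>0$ is the event time, $\Delta\in\{1,2\}$ is the event type, and $C\in[0,\tau]$ is the censoring time, with follow-up ending at $\tau$. We set $\tilde T=T\wedge C$ and $\tilde\Delta=\Delta\,1(T\le C)$.

Let $p_x$ be the law of $U$ given $X=x$. For a law $p$ of $U$ and a set $J$ of times, $p(J)$ means $p(\tilde T\in J)$. For a known $\eta>0$, let $\mathcal K$ be the set of laws of $U$ with
$$p(A=a,\tilde T=\tau,\tilde\Delta=0)\ge\eta,\qquad a=0,1.$$
The letter $K$ denotes constants that depend only on $\eta$.

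Fix an arm $a$, which we usually suppress, and put $I=1(A=a)$. For $p\in\mathcal K$ define $\pi_p=p(A=a)$, $y_p(s)=p(A=a,\tilde T\ge s)$, and the cause-specific hazards
$$\Lambda_{j,p}(ds)=p(A=a,\tilde T\in ds,\tilde\Delta=j)/y_p(s).$$
Let $S_p$ be the product-limit survival function of $\Lambda_p=\Lambda_{1,p}+\Lambda_{2,p}$, and let $F_{j,p}(t)=\int_0^tS_p(s-)\,d\Lambda_{j,p}(s)$. The censoring survival function is determined by $y_p(s)=\pi_pS_p(s-)G_p(s-)$, with the convention $G_p(\tau)=G_p(\tau-)$. At $p=p_x$ we write $\pi(a|x)$, $G(s|a,x)$ and $F_j(s|a,x)$.

### 2.2 Causal estimand

We use three assumptions.

- **(A1)** Consistency and no unmeasured confounding hold given $X$, and $(T,\Delta)$ is independent of $C$ given $(A,X)$.
- **(A2)** $p_x\in\mathcal K$ for all $x$.
- **(A3)** The atoms of $\tilde T$ given $X=x$ lie in a countable set that does not depend on $x$. This set need not be known.

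Assumption (A3) allows continuous, discrete and mixed time scales. For a subgroup $B\subset[0,1]^d$ with $P(B)=\Pr(X\in B)>0$, the subgroup ATE is identified as
$$\Psi_{t,B}=E\{F_1(t|1,X)-F_1(t|0,X)\mid X\in B\}.$$
The subgroups range over a countable class $\mathcal B$ that contains $[0,1]^d$.

## 3. Sequential Targeting Framework

### 3.1 Efficient influence function

For $p\in\mathcal K$, put
$$w_p(s)=\frac1{\pi_pG_p(s-)},\qquad q_{p,t}(s)=\frac{F_{1,p}(t\vee s)-F_{1,p}(s)}{S_p(s)}.$$
Let $N_1(t)=1(\tilde T\le t,\tilde\Delta=1)$. Let $w$ be left-continuous and $q$ right-continuous, both of bounded variation, with $q(\tau)=0$. Define
$$H_t(w,q)=I\Big[\int_{(0,\tilde T]}w\,dq+1(\tilde\Delta\ne0)\,w(\tilde T)\{N_1(t)-q(\tilde T)\}\Big],\qquad \phi_t(w,q)=q(0)+H_t(w,q).\tag{1}$$
Integration by parts gives
$$\phi_t(w,q)=q(0)\{1-Iw(0)\}+I\Big[w(\tilde T)N_1(t)+1(\tilde\Delta=0)w(\tilde T)q(\tilde T)-\int_{[0,\tilde T)}q\,dw\Big].\tag{2}$$
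The usual double robustness identity, verified in Web Appendix B, is
$$E_p\,\phi_t(w,q_{p,t})=E_p\,\phi_t(w_p,q)=F_{1,p}(t).\tag{3}$$
Let $\varphi_t(U;p)$ be $\phi_t(w_p,q_{p,t})$ for arm 1 minus the same quantity for arm 0.

**Theorem 1.** *Assume (A1) and (A2).*

*(a) The EIF of $\Psi_{t,B}$ in the nonparametric model is*
$$D_{t,B}(O)=1_B(X)\{\varphi_t(U;p_X)-\Psi_{t,B}\}/P(B).$$

*(b) Let $F_1$ be continuous in time. The function in Theorem 1 of LTC, multiplied by $1_B/P(B)$, is $D_{t,B}$ with $q_t$ replaced by*
$$r_t(s)=\{F_1(t\vee s)-F_1(s)\}/\{1-F_1(s)\}.$$
*Its variance exceeds that of $D_{t,B}$ by*
$$\frac1{P(B)^2}\sum_{a=0,1}E\Big[1_B(X)\int_{[0,t)}\Big\{\frac{q_t(s)F_2(s)}{1-F_1(s)}\Big\}^2S(s)\,dw(s)\Big],$$
*where all functions are evaluated at $(a,X)$.*

Part (a) is known. Part (b) shows that the formula of LTC is inefficient whenever censoring can occur after some competing events and before some main events by time $t$. Scheike et al. (2023) found a similar loss for the Fine–Gray regression coefficients.

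### 3.2 Regularity conditions

The analyst chooses a countable class $\mathcal F$ of measurable functions $[0,1]^d\to[-1,1]$ that contains the constant 1. Let $\|\cdot\|_{\mathcal F}$ be the norm whose unit ball is the closure of the absolutely convex hull of $\mathcal F$ in the topology of pointwise convergence. For a function $g(s,x)$ define
$$\|g\|_V=\sup_s\|g(s,\cdot)\|_{\mathcal F}+\sup_{s_0<\dots<s_m}\sum_k\|g(s_k,\cdot)-g(s_{k-1},\cdot)\|_{\mathcal F}.$$
Regard $w$ and $q_t$ at $p=p_x$ as functions of $(s,x)$. Each arm will be required to satisfy just one of the following conditions, for some $M<\infty$.

- **(C1)** $\|w\|_V\le M$.
- **(C2)** $\|\pi w\|_V\le M$ and $\sup_t\|F_1(t|a,\cdot)\|_{\mathcal F}\le M$.
- **(C3)** $\sup_t\|q_t\|_V\le M$.

These conditions involve only $(\pi,G)$, only $(G,F_1)$ and only $(F_1,F_2)$, respectively.

### 3.3 Targeting step: sequential updates

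The first $\lfloor N^{3/4}\rfloor$ subjects form a pilot sample, used only to choose a time grid. The others are relabeled $1,\dots,n$. Before looking at $U_i$, we issue a forecast $\hat p_i\in\mathcal K$ of its law, based on the pilot sample, all the covariates, and $U_1,\dots,U_{i-1}$. The estimator is
$$\hat\Psi_{t,B}=\frac{\sum_{i=1}^n1_B(X_i)\,\varphi_t(U_i;\hat p_i)}{\sum_{i=1}^n1_B(X_i)},\qquad 0/0=0.\tag{4}$$
This is an online one-step estimator, as in Luedtke and van der Laan (2016).

To see how the forecasts should be chosen, suppose (C1) holds. By (3), $\phi_t(w,\hat q_i)$ is unbiased under the true law. Also by (3), the difference $\phi_t(\hat w_i,\hat q_i)-\phi_t(w,\hat q_i)$ has mean zero under the *forecast*. We choose the forecasts so that sums of such differences obey martingale inequalities for all candidate functions $w$ at once. The same is done for (C2) and (C3).

The device that achieves this is defensive forecasting (Vovk et al., 2005). Web Appendix A gives the algorithm. Its only inputs besides the data are $\eta$, $\mathcal F$ and $\mathcal B$.

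### 3.4 Asymptotic properties

Let $\mathcal G=\{f1_B:f\in\mathcal F,B\in\mathcal B\}$. With independent standard normal variables $Z_i$, put $\Gamma_n=E\sup_{f\in\mathcal G}|n^{-1/2}\sum_iZ_if(X_i)|$. The distance from the oracle that knows all four nuisance functions is
$$R_n=\sup_{t\le\tau,\,B\in\mathcal B}\Big|n^{-1/2}\sum_{i=1}^n1_B(X_i)\{\varphi_t(U_i;\hat p_i)-\varphi_t(U_i;p_{X_i})\}\Big|.$$

**Theorem 2.** *Assume (A1) and (A2), and let each arm satisfy at least one of (C1)–(C3).*

*(a) For every $N\ge2$, $E R_n\le K(1+M)(1+\Gamma_n)$.*

*(b) Assume also (A3), and let $\mathcal F$ and $\mathcal B$ be $P$-Donsker. Then $R_n=o_p(1)$. For each $\beta>0$,*
$$\sqrt N(\hat\Psi_{t,B}-\Psi_{t,B})=n^{-1/2}\sum_{i=1}^nD_{t,B}(O_i)+o_p(1)$$
*uniformly over $t\le\tau$ and $B\in\mathcal B$ with $P(B)\ge\beta$. The estimator is therefore efficient, and this process converges weakly to a tight Gaussian process.*

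*(c) Under the conditions of (b), let $\hat D_{i,t,B}$ be $D_{t,B}(O_i)$ with $p_{X_i}$, $\Psi_{t,B}$ and $P(B)$ replaced by $\hat p_i$, $\hat\Psi_{t,B}$ and the sample proportion. For independent random signs $\epsilon_i$, the process $n^{-1/2}\sum_i\epsilon_i\hat D_{i,t,B}$ converges to the same limit, conditionally on the data and in probability.*

When the limit is not identically zero, part (c) gives simultaneous confidence bands. They remain valid if the time point and the subgroup are selected from this index set after seeing the data.

We now specialize to the regularity assumption of LTC. Say that $g$ has *bounded variation* if $g(s,x)=\nu([0,s]\times[0,x])$ for a finite signed measure $\nu$. These are the càdlàg functions of finite sectional variation, and the sectional variation norm is the total variation $\|\nu\|$ (Gill et al., 1995).

**Corollary 1.** *Assume (A1)–(A3). Let $\mathcal F$ consist of the indicators $1(x\ge u)$ with rational $u\in[0,1]^d$, and let $\mathcal B$ be a VC class, such as the rational rectangles. Suppose that in each arm both members of one of the pairs*
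$$(\pi,G),\qquad(G,F_1),\qquad(F_1,F_2)\tag{5}$$
*have bounded variation. Then all conclusions of Theorem 2 hold. Moreover, for $B=[0,1]^d$, $E|\hat\Psi_{t,B}-\Psi_{t,B}|=O(N^{-1/2})$ uniformly over laws for which the two norms are below a fixed bound.*

No hazard function needs to exist, and the covariate distribution is unrestricted.

### 3.5 Necessity of the conditions

In this subsection $\eta\le1/20$ and $\Psi=\Psi_{\tau,[0,1]^d}$.

**Theorem 3.** *Let $\mathcal S\subset\{\pi,G,F_1,F_2\}$ contain none of the pairs (5). Let $\mathcal P$ consist of the laws satisfying (A1)–(A3) for which every function in $\mathcal S$ has sectional variation norm at most 2 in both arms.*

*(a) For every $N$, $\inf_{\hat\Psi}\sup_{P\in\mathcal P}E|\hat\Psi-\Psi|\ge1/256$.*

*(b) For every sequence of estimators and every $\varepsilon_N\to0$, some fixed $P\in\mathcal P$ satisfies $\limsup_N\Pr(|\hat\Psi-\Psi|>\varepsilon_N)\ge1/4$.*

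For $\mathcal S=\{\pi,F_1\}$, the laws used in (a) have randomized treatment and a main-event CIF that does not depend on the covariates. Even correct Fine–Gray models in both arms therefore do not permit uniformly consistent estimation. The obstacle is the competing event: if $F_2=0$, Corollary 1 shows that regularity of $F_1$ alone is enough.

The next result shows that the variation over time in $\|\cdot\|_V$ cannot be dropped. On a fixed finite time grid, it would follow from a bound at each time.

**Proposition 1.** *Let $X$ be uniform on $[0,1]$ and $1/3<\kappa<1/2$. There is a Donsker class $\mathcal F$ with the following property. Consider the laws satisfying (A1)–(A3) with $\pi=1/2$, $F_2=0$, and $\|G(s|a,\cdot)\|_{\mathcal F}\vee\|F_1(s|a,\cdot)\|_{\mathcal F}\le2$ for all $s$ and $a$. Over these laws, the minimax absolute error for $\Psi$ is at least of order $N^{-\kappa}$.*

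## 4. Discussion

Corollary 1 and Theorem 3 settle all 16 ways of imposing bounded variation on a subset of the four nuisance functions. If the subset contains two neighbors in $\pi-G-F_1-F_2$, estimator (4) is efficient over all times and subgroups at once. Otherwise no rate of convergence can be guaranteed.

The results have three limitations. First, (A2) requires a known uniform positivity bound, which is stronger than the positivity statement of LTC. Second, (4) is not a substitution estimator, although truncating it to $[-1,1]$ never increases its error. Third, the algorithm solves a fixed-point problem for each subject over a very large family of scores. It establishes what is statistically attainable, and we make no claim about its running time or small-sample performance.

## Web Appendix A: Algorithm

**Time grids.** Put $k_n=\lfloor\log_8n\rfloor$. For $0\le k\le k_n$, let $\mathcal T_k$ consist of $0$, $\tau$, and the pilot empirical quantiles of $\tilde T$ of orders $j4^{-k}$, $0<j<4^k$. For $k\ge k_n$, set $\mathcal T_k=\mathcal T:=\mathcal T_{k_n}$. A *gap* of $\mathcal T_k$ is an open interval between consecutive points. A *cell* is a gap or a point of $\mathcal T_k$.

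Let $\bar U$, with time component $\bar T$, be $U$ with event times rounded up and censoring times rounded down to $\mathcal T$. Let $\mathcal K_n$ be the polytope of laws in $\mathcal K$ with $\tilde T\in\mathcal T$. The law $\bar p_x$ of $\bar U$ given $X=x$ lies in $\mathcal K_n$. For any gap $c$ of any $\mathcal T_k$, $\bar T\in c$ implies $\tilde T\in c$.

**Basic scores.** A *score* is a function $z(U;p,x)$ that depends on $U$ only through $\bar U$, is continuous in $p\in\mathcal K_n$, and has $E_pz=0$. For each arm and each $t\in\mathcal T$, define linear operators $\mathcal L_j$, functions $g_j$, and step functions $h_{j,s}$ as follows.

| $j$ | $\mathcal L_jg$ | $g_j$ | $h_{j,s}$ |
|---|---|---|---|
| 1 | $H_t(g,q_{p,t})$ | $w_p$ | $1(\cdot>s)$ |
| 2 | $H_t(g,q_{p,t})/\pi_p$ | $\pi_pw_p$ | $1(\cdot>s)$ |
| 3 | $(1-I/\pi_p)g(0)$ | $F_{1,p}(t)1(\cdot<\tau)$ | $1(\cdot<s)$ |
| 4 | $\phi_t(w_p,g)-\phi_t(w_p,0)$ | $q_{p,t}$ | $1(\cdot<s)$ |

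The *basic scores* are $f(x)\mathcal L_jg_j$ and $f(x)\mathcal L_jh_{j,s}$, for $f\in\mathcal G$ and $s,t\in\mathcal T$. We write them as $z_\theta$ with $\theta=(\text{type},t,s,f)$. There are 16 types, and the first kind does not depend on $s$.

They have mean zero by (3). To check invariance under rounding, let $s'<s''$ be consecutive grid points. In (1), the function $w$ is constant on $(s',s'']$ and $q$ is constant on $[s',s'')$. Rounding a censoring time down changes nothing. Rounding an event time up adds $w(s'')\{q(s'')-q(s')\}$ to the integral and subtracts it from the last term.

**Covariate nets.** Let $\|\cdot\|_n$ be the empirical $L_2$ norm at $X_1,\dots,X_n$, with distance $d_n$. Define
$$\gamma_r=\inf\sup_{f\in\mathcal G}\sum_{k\ge r}2^{k/2}d_n(f,\mathcal N_k),$$
where the infimum is over sets $\mathcal N_k\subset\mathcal G$ with $|\mathcal N_k|\le2^{2^k}$. For each $r$, choose sets $\mathcal N_k^r$ that come within $2^{-r}$ of the infimum, and put $\mathcal G_k=\bigcup_{r\le k'\le k}\mathcal N_{k'}^r$. These choices can be made measurably. Indeed, the restrictions of $\mathcal G$ to the sample lie in $[-1,1]^n$, so greedy nets serve for all large $k$, and finitely many choices from a countable set remain.

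Let $\Theta_k$ contain the indices for which $f\in\mathcal G_k$ and each of $t,s$ is the smallest point of $\mathcal T$ in its $\mathcal T_k$-cell. These sets increase, and $\log|\Theta_k|\le K2^k$.

**Links.** The links of level 0 are the $z_\theta$ with $\theta\in\Theta_0$. The links of level $k\ge1$ are
$$\frac{z_\theta-z_{\theta'}}{2^{k/2}(\|f-f'\|_n+2^{-k})},$$
where $\theta,\theta'\in\Theta_k$ have the same type, $t,t'$ share a $\mathcal T_{k-1}$-cell, and $s,s'$ share a $\mathcal T_{k-1}$-cell. We write links as $z^e$ and give a link of level $k$ the length $\ell_e=2^k$.

**Tested scores.** Let $b_1,b_2,\dots$ be uniformly dense among continuous functions $[0,1]^d\to[0,1]$. The tested scores of level $l\ge0$ are:

1. all $\sum_ec_ez^e$ with $c_e\in2^{-l}\ell_e\mathbb Z$ and $\sum_e|c_e|\le1$;
2. all $p(c)-1(\bar T\in c)$, with $c$ a gap of $\mathcal T_l$;
3. all $\{b_m(x)-p(Q)\}\{1(\bar U\in Q)-p(Q)\}$, where $m\le l$ and $Q=\{A=a,\tilde\Delta=\delta,\tilde T\in c\}$ for a cell $c$ of some $\mathcal T_k$, $k\le l$.

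Their number $n_l$ is at most $\exp(K2^l)$. Only the first kind needs an argument. Each such score is described by a list of signed links of total length at most $2^l$. Choose an absolute constant $K_0$ with $\sum_e2\exp(-K_0\ell_e)\le1/2$. Then the sum of $\exp(-K_0\times\text{total length})$ over all lists is at most 2, which gives the bound.

**Forecasts.** For each tested score $z$ of level $l$ and each $\lambda=\pm2^j/\sqrt n$, $j\ge0$, open an account with capital $2^{-l-j-3}/n_l$. The initial total is $W_0=1$. At step $i$, multiply this account by
$$\exp\{\lambda z-\lambda^2(z^2+E_pz^2)/2\},\tag{6}$$
evaluated at $(U_i;\hat p_i,X_i)$. Let $W_i$ be the new total, and let $W_i(u;p)$ be the total that outcome $u$ and forecast $p$ would produce.

Since $e^{y-y^2/2}\le1+y+y^2/2$, the factor (6) has $p$-expectation at most one (cf. Bercu and Touati, 2008). It is also at most $e^{1/2}$, so $W_i(u;p)$ is continuous in $p$ by uniform convergence.

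Let $\Pi$ be Euclidean projection onto $\mathcal K_n$. By Brouwer's theorem, $p\mapsto\Pi\{p+W_i(\cdot\,;p)\}$ has a fixed point. At that point,
$$\max_{p'\in\mathcal K_n}E_{p'}W_i(\cdot\,;p)=E_pW_i(\cdot\,;p)\le W_{i-1}.$$
We take $\hat p_i$ to be the first member of a fixed dense sequence in $\mathcal K_n$ for which this maximum is below $(1+1/n)W_{i-1}$. This completes the definition of (4).

Let $\mathcal H_0$ be generated by the pilot sample and all the covariates, and let $\mathcal H_i$ add $U_1,\dots,U_i$. Because $\bar p_{X_i}\in\mathcal K_n$, we have $E(W_i|\mathcal H_{i-1})\le(1+1/n)W_{i-1}$. Hence $\xi=1+\log^+W_n$ satisfies
$$E(e^\xi\mid\mathcal H_0)\le K.\tag{7}$$

## Web Appendix B: Derivation of the Efficient Influence Function

Let $\|p-p'\|$ be the supremum of $|(p-p')(A=a,\tilde\Delta=\delta,\tilde T\in J)|$ over $a$, $\delta$ and intervals $J$.

**Lemma 1.** *For $p,p'\in\mathcal K$, identity (3) holds, and:*

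*(i) $1\le w_p\le1/\eta$ and $0\le q_{p,t}\le1$. As measures in time, $dw_p\le K\,dp$ and $|dq_{p,t}|\le K\,dp$.*

*(ii) For $t<t'$, the supremum norm and the variation of $q_{p,t'}-q_{p,t}$ are at most $Kp(t,t']$.*

*(iii) $|\pi_p-\pi_{p'}|+\|w_p-w_{p'}\|_\infty+\sup_t\|q_{p,t}-q_{p',t}\|_\infty\le K\|p-p'\|$.*

*Proof.* Differentiating $q_t(s)S(s)=F_1(t\vee s)-F_1(s)$ gives
$$dq_t=q_t\,d\Lambda-1(s\le t)\,d\Lambda_1.\tag{8}$$
Therefore $E_pH_t(w,q_t)=\int wy\{dq_t+1(s\le t)d\Lambda_1-q_t\,d\Lambda\}=0$. Since $w_py_p=S(\cdot-)$, we also have
$$E_pH_t(w_p,q)=\int_{(0,\tau]} S(s-)\,dq+F_1(t)+\int_{(0,\tau]} q\,dS=F_1(t)-q(0).$$
This proves (3).

Part (i) follows from (8), the bounds $y,S\ge\eta$, and $0\le dw_p\le d(1/y_p)$. For (ii), the difference is $\{F_1(t'\vee s)-F_1(t\vee s)\}/S(s)$. Its numerator is monotone in $s$ and at most $p(t,t']/\eta$.

For (iii), integration by parts gives $\|\Lambda_{j,p}-\Lambda_{j,p'}\|_\infty\le K\|p-p'\|$. The Duhamel equation (Gill and Johansen, 1990) states that
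$$S_p(t)-S_{p'}(t)=-\int_0^tS_p(s-)\frac{S_{p'}(t)}{S_{p'}(s)}\,d(\Lambda_p-\Lambda_{p'})(s).$$
The integrand has variation at most $K$, so the same bound holds for $S$. It then holds for $F_j$, $w$ and $q_t$ by their definitions. ∎

By (1) and (2), whenever the four functions below have supremum norm and variation at most $K$,
$$|\phi_t(w,q)-\phi_t(w',q')|\le K(\|w-w'\|_\infty+\|q-q'\|_\infty).\tag{9}$$

**Proof of Theorem 1.** (a) Let $dP_\epsilon=(1+\epsilon b)dP$, with $b$ bounded and centered, and let $\vartheta(P)=E\{1_BF_1(t|a,X)\}$. Apply (3), (9) and Lemma 1 with $\eta/2$ in place of $\eta$ to obtain
$$P_\epsilon\{1_B\phi_t(w,q_t)\}-\vartheta(P_\epsilon)=(P_\epsilon-P)\big[1_B\{\phi_t(w,q_t)-\phi_t(w_\epsilon,q_t)\}\big]=O(\epsilon^2).$$
Thus $1_B\phi_t(w,q_t)-\vartheta(P)$ is the gradient of $\vartheta$. The quotient rule gives (a).

(b) Let $\Lambda^{\rm sd}$ be the cumulative subdistribution hazard. On $[0,t]$ we have $\{1-F_1(t)\}/\{1-F_1(s)\}=1-r_t(s)$ and $dr_t=-(1-r_t)\,d\Lambda^{\rm sd}$. Up to time $\tilde T$, the integral of LTC in arm $a$ therefore equals
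$$I\Big[\int_0^{\tilde T}w\,dr_t+w(\tilde T)\{1-r_t(\tilde T)\}N_1(t)\Big].$$
After an observed competing event it continues with the constant weight $w(\tilde T)$, which adds $-Iw(\tilde T)r_t(\tilde T)$. The total is $H_t(w,r_t)$.

Put $g=r_t-q_t=-q_tF_2/(1-F_1)$, so that $g(0)=0$. By (2),
$$\phi_t(w,r_t)-\phi_t(w,q_t)=I\int g(s)w(s+)\,dM_C(s),$$
where $M_C(ds)=1(T>s)\{1(C\in ds)-1(C\ge s)\Lambda_C(ds)\}$ and $\Lambda_C$ is the censoring hazard. This martingale is orthogonal to the two event martingales and to functions of $(A,X)$. By (8), it is orthogonal to $D_{t,B}$. The second moment of the display given $X$ is
$$\pi\int g^2w(s+)^2S(s)G(s)\,d\Lambda_C=\int g^2S\,dw.$$
The terms for the two arms have disjoint supports, which completes the proof. ∎

## Web Appendix C: Bounds for the Score Functions

Let $\mathcal E$ be the event that, for all $k\le k_n$, every gap $c$ of $\mathcal T_k$ satisfies
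$$\Pr(\tilde T\in c)\le4^{1-k},\qquad n^{-1}\sum_i\{1(\tilde T_i\in c)+p_{X_i}(c)\}\le4^{2-k}.$$
We claim that $\Pr(\mathcal E^c)\le K/n$. Represent the pilot times as quantile transforms of uniform variables. Every gap has pilot frequency at most $4^{-k}$. If its probability exceeds $4^{1-k}$, its preimage contains an interval $(2j4^{-k},2(j+1)4^{-k})$ with at most half its expected count. Chernoff's inequality and a union bound handle this event, since $N^{3/4}4^{-k_n}\ge N^{1/12}$. A second application, conditional on the pilot sample, handles the averages.

For a score $z$, write $z_i=z(U_i;\hat p_i,X_i)$ and
$$\mathbb S(z)=n^{-1/2}\sum_iz_i,\qquad\sigma^2(z)=n^{-1}\sum_i\{z_i^2+E_{\hat p_i}z(\cdot\,;\hat p_i,X_i)^2\}.$$
Then $\mathbb S$ is linear and $\sigma$ is a Hilbertian seminorm.

**Lemma 2.** *There are constants $K_r$ such that on $\mathcal E$, for every absolutely convex combination $z$ of basic scores and all integers $r,l\ge0$,*
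$$|\mathbb S(z)|\le K\xi^2(1+\gamma_0),\tag{10}$$
$$|\mathbb S(z)|\le K\xi^2(1+\gamma_0)\big\{2^{l/2}\sigma(z)+(\gamma_r+2^{-r/2}+K_r2^{-l})^{1/2}\big\}.\tag{11}$$

*Proof.* **Step 1: tested scores.** No account exceeds $W_n$. Hence a tested score of level $l$ satisfies, for all $j\ge0$,
$$|\mathbb S(z)|\le2^{j-1}\sigma^2(z)+2^{-j}(\xi+j+K2^l).$$
Take the least $j\ge0$ with $2^j\ge2^{l/2}/\{\sigma(z)+2^{-l}\}$, and note that $j\le2l$. Provided $\sigma(z)\le K\xi$, we obtain
$$|\mathbb S(z)|\le K\xi\,2^{l/2}\{\sigma(z)+2^{-l}\}.\tag{12}$$
The proviso holds for the second and third kinds of tested score, because they are bounded.

**Step 2: forecast mass.** For a gap $c$ of $\mathcal T_k$ with $k\le k_n$, put $\alpha=n^{-1}\sum_i\hat p_i(c)$. The corresponding score of the second kind has $\sigma^2\le2\alpha+4^{2-k}$. Since $2^{k/2}/\sqrt n\le2^{-k}$, (12) gives $\alpha\le K\xi2^{-k}(\sqrt\alpha+2^{-k})$. Thus
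$$n^{-1}\sum_i\hat p_i(c)\le K\xi^24^{-k}.\tag{13}$$

**Step 3: links.** Let $\mu=\delta_{\tilde T}+p$. Suppose $\theta,\theta'$ have the same type, with $t,t'$ in a cell $c$ and $s,s'$ in a cell $c'$. By (1), (2) and Lemma 1(i)–(ii), we have $|z_\theta|\le K$ and
$$|z_\theta-z_{\theta'}|\le K\{|f-f'|(x)+\mu(c^\circ)+\mu(c'^\circ)\}.$$
Here $c^\circ=c$ for a gap and $c^\circ=\emptyset$ for a point. When $k-1\ge k_n$, the time coordinates in a link of level $k$ coincide. Using $\mathcal E$ and (13) at the other levels, we get $\sigma(z^e)\le K\xi\ell_e^{-1/2}$ for every link.

In particular, (12) applies to all tested scores of the first kind. A link of level $k$ is itself such a score at level $k$, so $|\mathbb S(z^e)|\le K\xi^2$.

**Step 4: chaining.** Define $\rho_k\theta\in\Theta_k$ by replacing $t,s$ with the representatives of their cells and $f$ with a nearest member of $\mathcal G_k$. On the sample,
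$$z_\theta=z_{\rho_0\theta}+\sum_{k\ge1}(z_{\rho_k\theta}-z_{\rho_{k-1}\theta}).$$
Hence $z=\sum_ec_ez^e$, where
$$\|c\|_1\le m:=K(1+\gamma_0),\qquad\sum_{\ell_e>2^r}|c_e|\le K(\gamma_r+2^{-r/2}).$$
Together with Step 3, this proves (10).

**Step 5: localization.** We use a version of Maurey's random approximation argument (Pisier, 1981). Divide $z$ by $4m$, so that $\|c\|_1\le1/4$. By truncating the series and passing to the limit, we may assume that $c$ has finite support. Put
$$v=\sum_e\min(|c_e|,2^{-l}\ell_e)\le K(\gamma_r+2^{-r/2})+K_r2^{-l}.$$
Round each $c_e$ independently and without bias to an adjacent point $c_e'$ of $2^{-l}\ell_e\mathbb Z$, and let $z'=\sum_ec'_ez^e$. Averaging over the rounding gives
$$E\|c'\|_1\le\tfrac14,\qquad E\|c'-c\|_1\le2v,\qquad E\sigma^2(z'-z)=\sum_e\operatorname{var}(c_e')\,\sigma^2(z^e)\le K\xi^22^{-l}v.$$
By Markov's inequality, some realization keeps all three quantities within four times these bounds. For that realization, $z'$ is a tested score of level $l$. Then (12) and Step 3 give
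$$|\mathbb S(z)|\le K\xi2^{l/2}\{\sigma(z)+\xi(2^{-l}v)^{1/2}+2^{-l}\}+K\xi^2v.$$
Since $v\le1/4$, undoing the scaling proves (11). ∎

**Martingale version.** Let $\zeta_i(t)$, $t\in\mathcal T$, be martingale differences for $(\mathcal H_i)$ such that, for $t<t'$,
$$|\zeta_i(t)|\le K,\qquad|\zeta_i(t')-\zeta_i(t)|\le K(\delta_{\tilde T_i}+\hat p_i+p_{X_i})(t,t'].\tag{14}$$
Lemma 2 also holds for the arrays $f(X_i)\zeta_i(t)$, $f\in\mathcal G$, with $E(\cdot|\mathcal H_{i-1})$ in place of $E_{\hat p_i}$ and a larger $\xi$ that still satisfies (7).

To see this, form links and accounts of the first kind from these arrays. Their total capital is automatically a supermartingale, which gives Step 1. Step 3 follows from (14), (13) and $\mathcal E$. Steps 4 and 5 are unchanged.

**Lemma 3.** *Under (A2) and (A3), $\Delta_n:=n^{-1}\sum_i\|\hat p_i-p_{X_i}\|=o_p(1)$.*

*Proof.* Fix $k$, and let $Q$ be one of the boundedly many sets built from a cell of $\mathcal T_k$ in the third kind of tested score. Put $e_i=\hat p_i(Q)$ and $e_i^0=\bar p_{X_i}(Q)$. For fixed $m$, (12) gives
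$$n^{-1}\sum_i\{b_m(X_i)-e_i\}\{1(\bar U_i\in Q)-e_i\}=O_p(n^{-1/2}).$$
The same holds with $e_i^0$ in the last factor, since the terms are then bounded martingale differences. Subtraction yields
$$n^{-1}\sum_i(e_i-e_i^0)^2\le n^{-1}\sum_i|b_m(X_i)-e_i^0|+O_p(n^{-1/2}).$$

Now $\bar p_x(Q)=p_x(A=a,\tilde\Delta=\delta,\tilde T\in J)$ for an interval $J$ determined by the pilot sample. As $J$ varies, these functions of $x$ form a totally bounded subset of $L_1(P)$, because their distance is at most $\Pr(\tilde T\in J\triangle J')$. Finitely many $b_m$ therefore approximate all of them to any given accuracy. It follows that $n^{-1}\sum_i|e_i-e_i^0|=o_p(1)$.

Any interval is a union of cells and parts of at most two gaps. On $\mathcal E$, for $k\le k_n$, we thus have
$$\|\hat p_i-p_{X_i}\|\le K\sum_Q|\hat p_i(Q)-\bar p_{X_i}(Q)|+K\chi_k(X_i),$$
where $\chi_k(x)$ is the supremum of $p_x(J)$ over open intervals with $\Pr(\tilde T\in J)\le4^{1-k}$. It remains to show that $E\chi_k(X)\to0$.

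Almost surely, $p_X$ gives no mass to any interval or point that is null for $\tilde T$. For points this follows from (A3). For nondegenerate intervals it holds because their union is a countable union of null intervals.

Fix such an $x$, and suppose $\Pr(\tilde T\in J_k)\to0$ while $p_x(J_k)\ge\varepsilon>0$. Along a subsequence with monotone endpoints, $1_{J_k}$ converges pointwise to the indicator of a null interval or point of $p_x$-mass at least $\varepsilon$. This is a contradiction. Hence $\chi_k(X)\to0$ almost surely, and dominated convergence finishes the proof. ∎

## Web Appendix D: Asymptotic Properties

**Proof of Theorem 2.** Fix an arm and let $t\in\mathcal T$. Hats denote evaluation at $\hat p_i$, and a superscript 0 denotes evaluation at $p_{X_i}$. The operators $\mathcal L_j$ are evaluated at $\hat p_i$.

**Step 1: decomposition.** We have $\phi_t(\hat w,\hat q_t)=\phi_t^\dagger+\sum_j\mathcal L_j(\hat g_j-g_j^0)$, with the following choices.

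| Condition | $j$ | $\phi_t^\dagger$ |
|---|---|---|
| (C1) | 1 | $\phi_t(w^0,\hat q_t)$ |
| (C2) | 2, 3 | $F_1^0(t)+\hat\pi^{-1}\big[I\{\hat F_1(t)-F_1^0(t)\}+\pi^0H_t(w^0,\hat q_t)\big]$ |
| (C3) | 4 | $\phi_t(\hat w,q_t^0)$ |

In each case, (3) gives $E(\phi_t^\dagger|\mathcal H_{i-1})=F_1^0(t)$. Thus $\zeta_i(t)=\phi_t^\dagger-\phi_t(w^0,q_t^0)$ is a martingale difference. It satisfies (14) by Lemma 1(ii). By (9) and Lemma 1(iii), $|\zeta_i(t)|\le K\|\hat p_i-p_{X_i}\|$ for every value of $U_i$. The martingale version of Lemma 2 therefore applies to $1_B(X_i)\zeta_i(t)$, with $\sigma^2\le K\Delta_n$.

**Step 2: the remaining terms.** For each relevant $j$, the assumed condition gives $\|g_j^0\|_V\le2M$. Let $\bar g_j^0$ be $g_j^0$ with its time argument rounded to $\mathcal T$, upward for $j=1,2$ and downward for $j=3,4$.

The difference $g_j^0-\bar g_j^0$ vanishes on $\mathcal T$, which carries $d\hat q_t$ and $d\hat w$. By (1) and (2),
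$$|\mathcal L_j(g_j^0-\bar g_j^0)|\le K\sum_cv_c\,1(\tilde T_i\in c),\qquad v_c=\sup_{s\in c}\|(g_j^0-\bar g_j^0)(s,\cdot)\|_{\mathcal F},$$
where $c$ ranges over the gaps of $\mathcal T$. Since $\sum_cv_c\le2M$, on $\mathcal E$ this replacement changes the normalized sum by at most $KM\sqrt n\,4^{-k_n}\le KMn^{-1/6}$.

Telescoping gives $\mathcal L_j\bar g_j^0=\sum_{s\in\mathcal T}f_s(x)\mathcal L_jh_{j,s}$, with $\sum_s\|f_s\|_{\mathcal F}\le2M$. On the sample, $1_B\mathcal L_j(\hat g_j-\bar g_j^0)/(1+2M)$ is therefore a limit of absolutely convex combinations of basic scores, and Lemma 2 applies to it.

The function $\hat g_j$ is unchanged by the rounding. Hence
$$|\mathcal L_j(\hat g_j-\bar g_j^0)|\le K\|\hat g_j-g_j^0\|_\infty\le K\|\hat p_i-p_{X_i}\|,$$
and again $\sigma^2\le K\Delta_n$, uniformly in $t$ and $B$.

**Step 3: part (a).** By Lemma 1(ii), rounding an arbitrary $t$ down to $\mathcal T$ changes the sum in $R_n$ by at most $Kn^{-1/6}$ on $\mathcal E$. Thus (10) gives $R_n\le K(1+M)\xi^2(1+\gamma_0)$ on $\mathcal E$. Off $\mathcal E$ we have $R_n\le K\sqrt n$.

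We use the majorizing measure theorem (Talagrand, 2014, Theorem 2.4.1). For a centered Gaussian process $Y$ with canonical distance $d$, it provides subsets $\mathcal N_k$ of the index set with $|\mathcal N_k|\le2^{2^k}$ and
$$\sup_f\sum_{k\ge0}2^{k/2}d(f,\mathcal N_k)\le K\,E\sup_fY_f.$$
Apply it, given the covariates, to $Y_f=n^{-1/2}\sum_iZ_if(X_i)$. This gives $E\gamma_0\le K\Gamma_n$. Since $\gamma_0$ is $\mathcal H_0$-measurable, (7) and $\Pr(\mathcal E^c)\le K/n$ prove (a).

**Step 4: part (b).** A product of uniformly bounded Donsker classes is Donsker. Hence $\mathcal G$ is totally bounded in $L_2(P)$, $\Gamma_n=O(1)$, and
$$\lim_{\delta\to0}\limsup_nE\sup_{\|f-f'\|_{P,2}\le\delta}|Y_f-Y_{f'}|=0$$
(van der Vaart and Wellner, 1996, Sections 2.3, 2.9 and 2.10).

Partition $\mathcal G$ into finitely many pieces of diameter at most $\delta$, and apply the majorizing measure theorem to each piece. The union of the resulting $(k-1)$th sets has at most $2^{2^k}$ members for all large $k$, so it can serve as $\mathcal N_k$. This shows that $\lim_r\limsup_nE\gamma_r=0$.

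Now apply (11) to the terms in Steps 1 and 2, using Lemma 3. Let $n\to\infty$, then $l\to\infty$, and then $r\to\infty$. This gives $R_n=o_p(1)$.

The paths $t\mapsto\varphi_t(U;p_X)$ have uniformly bounded size and variation. They are differences of bounded monotone processes, so they form a Donsker class. The same then holds for $\{1_B\varphi_t\}$. Linearizing the ratio (4) and using $n/N\to1$ proves (b).

**Step 5: part (c).** Add $\epsilon_1,\dots,\epsilon_i$ to $\mathcal H_i$. The martingale differences
$$\zeta_i(t)=\epsilon_i\{\varphi_t(U_i;\hat p_i)-\varphi_t(U_i;p_{X_i})\}$$
satisfy (14) and have $\sigma^2\le K\Delta_n$. As in Steps 3 and 4, $n^{-1/2}\sum_i1_B(X_i)\zeta_i(t)=o_p(1)$ uniformly. The estimates of $\Psi_{t,B}$ and $P(B)$ are uniformly consistent. The process in (c) therefore equals $n^{-1/2}\sum_i\epsilon_iD_{t,B}(O_i)+o_p(1)$ uniformly. The conditional multiplier central limit theorem for Donsker classes (van der Vaart and Wellner, 1996, Theorem 2.9.6) completes the proof. ∎

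**Proof of Corollary 1.** The class $\mathcal G$ is VC, so it is Donsker and $\Gamma_n$ is bounded uniformly in $P$ and $n$. On a finite set of covariate values, every indicator $1(x\ge u)$ agrees with one that has rational $u$. Hence a function $g$ with measure $\nu$ has $\|g\|_V\le2\|\nu\|$, and so does its left limit in time.

Products of functions of bounded variation have bounded variation. The measure of a product is the image of the product measure under the coordinatewise maximum, so the norm is submultiplicative.

For reciprocals, let $g\ge\eta$, and let $\nabla$ denote a difference in one coordinate. Use $\nabla(1/g)=-\nabla g/\{g(g+\nabla g)\}$ repeatedly, together with the product rule. This bounds a mixed difference of $1/g$ over a grid cell by a constant times a sum of products of mixed differences of $g$ in disjoint sets of coordinates. Each factor is at most the $|\nu|$-mass of the corresponding slab. Summing over cells bounds the norm of $1/g$ by $K_d(1+\|\nu\|)^{d+1}$, where $K_d$ depends only on $d$ and $\eta$.

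The three pairs in (5) therefore imply (C1), (C2) and (C3), respectively, with $M$ controlled by their norms, $d$ and $\eta$. Theorem 2 applies. The risk bound follows from part (a), because the oracle averages bounded independent variables. ∎

## Web Appendix E: Lower Bounds

We use mixtures over rapidly varying nuisance functions, in the manner of Ritov and Bickel (1990) and Robins and Ritov (1997). Only the first covariate is used, and it is uniform on $[0,1]$.

**Proof of Theorem 3.** Rescale time so that $\tau=3$. Given the arm and the covariate, generate the data as follows.

- With probability $1-v$, a competing event occurs at a uniform time in $(0,1)$. With probability $f<v$, a main event occurs at a uniform time in $(2,3)$. Otherwise $T>3$.
- Independently, $C=3$ with probability $g$, and otherwise $C$ is uniform on $(1,2)$.

Write $\pi=\Pr(A=1|X)$. The baseline is $(\pi,v,g,f)=(1/2,1/2,1/2,1/8)$, and arm 0 always keeps the baseline values of $v,g,f$. The law of $U$ is affine in $(\pi,\pi v,\pi vg,\pi gf)$.

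Every admissible $\mathcal S$ is contained in one of the three sets below. For $0\le\alpha\le1/4$ and a sign $\omega$, put $b=1+\alpha\omega$ and use the corresponding row.

| $\mathcal S$ | $\pi$ | $v$ | $g$ | $f$ |
|---|---|---|---|---|
| $\{\pi,F_1\}$ | $1/2$ | $b/2$ | $1/(2b)$ | $(1-\alpha^2)/8$ |
| $\{\pi,F_2\}$ | $1/2$ | $1/2$ | $b/2$ | $1/(8b)$ |
| $\{G,F_2\}$ | $b/2$ | $1/2$ | $1/2$ | $1/(8b)$ |

In each row, (A2) holds with $\eta=1/20$, and the functions in $\mathcal S$ do not depend on $\omega$. The average of $1/b$ over the two signs is $1/(1-\alpha^2)$. It follows that the averaged law of $U$ is exactly the baseline law, whereas the average of $f$ differs from $1/8$ by at least $\alpha^2/8$.

To *perturb an interval*, divide it into $m$ equal pieces. Use signs $\omega_j$ and $-\omega_j$ on the two halves of piece $j$, with the $\omega_j$ independent and fair. The change in $\Psi$ does not depend on the signs. If no two observations fall in the same piece, the mixture and the unperturbed model give the same conditional law of the data. Their total variation distance is therefore at most $N^2/m$.

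(a) Perturb $[0,1]$ with $\alpha=1/4$. The two values of $\Psi$ differ by at least $1/128$. Letting $m\to\infty$ gives the bound $1/256$.

(b) For each $k\ge1$, toss an independent fair coin to decide whether to perturb $[2^{-k},2^{1-k})$ with $\alpha_k=2^{-k-1}$. Let $\delta_k\ne0$ be the resulting change in $\Psi$. Choose increasing $N_k$ with $2\varepsilon_{N_k}<|\delta_k|$, and use $m_k\ge2N_k^2$ pieces.

Every resulting law lies in $\mathcal P$. The only function in $\mathcal S$ that can depend on $x$ is $F_1$ in the first row, and its norm is at most $1/8+\sum_k\alpha_k^2/4$.

Condition on the coins and signs outside the $k$th interval. At sample size $N_k$, the two outcomes of the $k$th coin give data laws within total variation $1/2$. The prior mean of $\Pr(|\hat\Psi-\Psi|>\varepsilon_{N_k})$ is therefore at least $1/4$. By the reverse Fatou lemma, the prior mean of its limit superior is at least $1/4$. Some fixed law thus satisfies (b). ∎

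**Proof of Proposition 1.** Choose $b$ with $1/2<b<\kappa/(1-\kappa)$. Let $r_k$ be the Rademacher functions on $[0,1]$, and put
$$\mathcal F=\{1\}\cup\{r_k/(1+\log k)^b:k\ge1\}.$$
Since $2b>1$, Hoeffding's inequality and a union bound show that the empirical process over $k>k_0$ tends to zero in probability as $k_0\to\infty$, uniformly in the sample size. Thus $\mathcal F$ is Donsker.

Put $m=\lceil N^\kappa\rceil$, $h=1/(8m)$ and $m'=\lceil\exp(m^{1/b})\rceil$. Arm 0 has no events and no censoring before $\tau$. In arm 1, take $m$ consecutive blocks of four time points in $(0,\tau)$. For block $j$, draw $k_j$ independently and uniformly from $\{1,\dots,m'\}$, and write $u=r_{k_j}(x)$.

Give $C$ masses $h(1+u)$ and $h(1-u)$ at the first and third points of the block. Give the main event the same masses at the second and fourth points. The remaining mass is at $C=\tau$ and $T>\tau$. The norm conditions hold because $h(1+\log m')^b\le3/8$, and $S(\tau|1,x)=3/4$ for all $x$.

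Let $z=1-2h(j-1)$. Within arm 1, the four observed outcomes of block $j$ have probabilities
$$zh(1+u),\quad(z-2h)h(1+u),\quad zh(1-u),\quad(z-2h)h(1-u).$$
Let $P_0$ be the law with $u$ replaced by zero in these probabilities, so that $U$ is independent of $X$. It belongs to the model. Its product-limit survival factor over block $j$ is
$$\frac{z-2h}{z}\Big\{1+\frac{h^2}{(z-h)^2}\Big\}.$$
Under $P_0$, therefore, $S(\tau|1,x)\ge\frac34(1+mh^2)$. The two values of $\Psi$ differ by at least $3/(256m)$.

The likelihood ratio of the mixture to $P_0^N$ is $\prod_jL_j$, where
$$L_j=\frac1{m'}\sum_{k\le m'}\prod_{i\text{ in block }j}\{1\pm r_k(X_i)\}$$
and each sign is determined by $U_i$. Let $N_j$ be the number of observations in block $j$. Under $P_0$ and given the $U_i$, the $L_j$ are independent, with mean one and variance $(2^{N_j}-1)/m'$. Since $E2^{N_j}\le e^{N/m}$,
$$E\Big|\prod_jL_j-1\Big|\le\sum_jE|L_j-1|\le m\,(e^{N/m}/m')^{1/2}\to0,$$
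because $\kappa/b>1-\kappa$. The minimax error is thus at least $\{3-o(1)\}/(512m)$. ∎
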